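\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all,cmtip]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{A/I Remark}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}

\title{Inference on the structure of gene regulatory networks\\ with feedback from a single phenotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what can be learned about a gene regulatory network when genes can be knocked down by graded amounts, but only one phenotype is measured, at steady state. The regulation functions are unknown smooth functions, and the graph may contain feedback loops of any length. For every graph, and for all regulation functions whose Taylor coefficients avoid one algebraic hypersurface, we find exactly which graphs can reproduce the data. The simplest of these graphs is unique, and we describe it by a path condition. We then characterize the edges that can be inferred, and the edges that can be classified as activation or inhibition. For almost all graphs, one phenotype generically determines every edge, every sign, and the Taylor series of every regulation function, although no expression level is observed.
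\end{abstract}

\smallskip
\noindent\textbf{Keywords.}

\noindent Inference; Gene regulatory network; Phenotype; Epistasis; Feedback.

\medskip
\noindent\textbf{Frequently used abbreviations:}

\noindent GRN: gene regulatory network. DAG: directed acyclic graph.

\noindent PB: path blocking. LS: linear system.

\section{Introduction}

Genes act on a cell through one another. Lowering the expression of one gene changes the expression of its targets, and these changes can reach a visible trait, such as growth rate. Geneticists have long reasoned in the opposite direction, by ordering genes in a pathway from the phenotypes of double mutants \cite{AW}. Growth has now been measured for millions of double mutants of yeast \cite{Cos}, and the expression of a chosen gene can be lowered by a controlled amount \cite{Jost,Keren}. These experiments perturb the gene regulatory network (GRN) in many places and observe it in one place. How much of the network do they determine?

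Wang and Wang \cite{WW} classified GRN inference into 20 scenarios according to the data type. In every scenario with phenotype data, their methods recover at most a part of the network. Their path blocking (PB) method records whether an intervention still affects the phenotype after other genes are silenced. Their second method needs a time series, a linear system (LS), and a directed acyclic graph (DAG). Even together, these methods cannot decide the dotted edges in Fig.~\ref{fig}. This leaves open whether the obstacle lies in the methods or in the data.

\begin{figure}[ht]
\centering
(a) $\xymatrix@C=1.5em{V_1\ar@/^/[r]&V_2\ar@/^/@{.>}[l]\ar[r]&V_0}$\quad
(b) $\xymatrix@C=1.5em{V_1\ar[d]\ar[r]\ar@{.>}[dr]&V_4\ar[r]&V_0\\ V_2\ar[r]&V_3\ar[u]&}$\quad
(c) $\xymatrix@C=1.5em{V_1\ar[r]\ar@{.>}[d]&V_3\ar[r]&V_0\\ V_2\ar[ru]&&}$
\caption{Three GRNs with phenotype $V_0$. Examples (b) and (c) are from \cite{WW}. Graded knockdowns generically decide the dotted edge in (a) and (b). They cannot decide it in (c).}
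\label{fig}
\end{figure}

We answer this question for steady-state measurements under graded knockdowns. We assume neither linearity, nor additivity, nor acyclicity, and the graph is unknown. Call an edge $V_m\to V_c$ \emph{masked} if every regulator of $V_m$ also regulates $V_c$. The \emph{core} of a GRN keeps the incoming edges of the phenotype, and of each gene that has a path of unmasked edges to the phenotype. Our main result is that, generically, the core is the unique simplest graph that reproduces the data. Two graphs produce the same data exactly when their cores agree. In fact we list all graphs that reproduce the data, even when their regulation functions are tuned for this purpose. For almost all graphs, the core is the whole GRN.

These results concern identifiability from exact data. We give no practical algorithm and report no simulations.

Section~\ref{bio} describes the data, and Section~\ref{math} sets up the model. Section~\ref{main} states the main results. Section~\ref{concern} examines the assumptions. Section~\ref{existing} reviews earlier work, and Section~\ref{novel} contains the proofs. Section~\ref{scen} applies the results to the scenarios of \cite{WW}, and Section~\ref{disc} concludes. Sections~\ref{bio}--\ref{main} suffice for understanding what can be inferred.

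\section{Biological setup}
\label{bio}

\subsection{Experimental data}

There are genes $V_1,\ldots,V_n$ and a phenotype $V_0$. In one experiment, the production of each gene $V_i$ is reduced to a chosen fraction $u_i\in[0,1]$, called its \textbf{dose}. Thus $u_i=1$ leaves the gene untouched, and $u_i=0$ knocks it out. After the cells reach a steady state, we record the bulk level $y(u)$ of the phenotype. The function $y$ is called the \textbf{landscape}. It is the only information available to us.

\subsection{Biological assumptions}

(A) Every gene of the GRN can be knocked down, in any combination, and the doses are known. The phenotype regulates no gene.

(B) Each gene has a positive production rate when its regulators are absent, and it is degraded at a constant rate per molecule.

(C) No gene regulates itself directly. Feedback through other genes is unrestricted.

Subsection~\ref{auto} removes (C) and the knowledge of doses for almost all graphs.

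\section{Mathematical background and setup}
\label{math}

\subsection{Networks and landscapes}

We write $i$ for the vertex $V_i$, and put $[n]=\{1,\ldots,n\}$. A \textbf{graph} $G$ assigns to each vertex $i\in\{0,\ldots,n\}$ a set of \textbf{parents} $P_i\subseteq[n]\setminus\{i\}$. If $k\in P_i$, then $k\to i$ is an edge and $i$ is a \textbf{target} of $k$. Primes refer to a second graph $G'$ on the same vertices.

A \textbf{network} $(G,f)$ has smooth regulation functions $f_i$, where $f_i$ depends at most on $x_{P_i}=(x_k)_{k\in P_i}$. The expression levels follow $\mathrm{d}x_i/\mathrm{d}t=\gamma_i(u_if_i-x_i)$ with $\gamma_i>0$. At steady state,
\begin{equation}
\label{ss}
x_i=u_i\,f_i(x_{P_i})\quad(i\in[n]),\qquad y=f_0(x_{P_0}).
\end{equation}
By (B), we can choose units so that $f_i(0)=1$ for each gene. For small $u$, the implicit function theorem gives a unique steady state near $x=0$. We regard regulation functions and landscapes as germs at $0$. Let $\Ls(G)$ be the set of landscapes of all networks on $G$. We say that $G$ \textbf{produces} these landscapes.

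Put $\ell_i=\log f_i$ for $i\in[n]$, and $\ell_0=f_0-f_0(0)$. The nonconstant Taylor coefficients at $0$ of the functions $\ell_i(x_{P_i})$ are the \textbf{coefficients} of the network. In particular, $\theta_{ik}=\partial_k\ell_i(0)$ is the \textbf{strength} of $k\to i$, and $\theta_{ik}=0$ if there is no such edge. When the regulation is monotonic, $\theta_{ik}>0$ means activation and $\theta_{ik}<0$ means inhibition.

\subsection{Faithful and generic networks}

A network on $G$ is \textbf{faithful} if every graph $G'$ that produces its landscape satisfies $\Ls(G)\subseteq\Ls(G')$. As for causal DAGs, this means that the data obey no structural constraint by accident. A network is \textbf{generic} if its coefficients are algebraically independent over $\mathbb{Q}$. A random network is almost surely generic if every finite family of its coefficients has a joint density.

The graph with $P_0=[n]$ produces every landscape, so we need a notion of simplicity. List the in-degrees $|P_0|,\ldots,|P_n|$ in decreasing order. One graph is \textbf{simpler} than another if its list is lexicographically smaller.

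\subsection{Elimination, masked edges, and the core}

Let $M\subseteq[n]$. For a vertex $c\notin M$, let $P_c^M$ be the set of genes $k$ that have a walk
\[k\to m_1\to\cdots\to m_s\to c,\qquad s\ge0,\quad m_1,\ldots,m_s\in M.\]
The \textbf{elimination} $G^M$ has parent sets $P_c^M$ for $c\notin M$, and empty parent sets for the genes in $M$. In words, the genes in $M$ hand their regulators over to their targets. We write $G'\supseteq G^M$ if $P_c'\supseteq P_c^M$ for all $c\notin M$. If $c\in P_c^M$ for some $c$, then no graph contains $G^M$.

An edge $m\to c$ is \textbf{masked} if $P_m\subseteq P_c$. A gene is \textbf{exposed} if it has a path to $0$ with no masked edge, and \textbf{concealed} otherwise. Let $C$ be the set of concealed genes. It includes all genes without parents. The \textbf{core} $G^\circ$ is obtained from $G$ by deleting the edges that end in $C$.

For a gene $i$, define
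\[Q_i=\bigcap\{P_c:\ c\notin C,\ i\in P_c\},\]
where an empty intersection is $[n]$. A gene $k\ne i$ \textbf{bypasses} $i$ if $k\in Q_i$. This means that $k$ directly regulates every target of $i$ that is an exposed gene or the phenotype. By convention, no gene bypasses the phenotype.

\section{Inferring GRN structure from one phenotype}
\label{main}

\begin{theorem}
\label{T1}
Let $G$ be any graph, with or without cycles.

(1) $\Ls(G)\subseteq\Ls(G')$ if and only if $G'\supseteq G^M$ for some $M\subseteq[n]$.

(2) There are an integer $r=r(n)$ and a nonzero polynomial $\Delta_G$ in finitely many coefficients, defined over $\mathbb{Q}$, with the following property. Suppose $\Delta_G(f)\ne0$. If any network $(G',f')$ has a landscape that agrees with that of $(G,f)$ to order $r$ at $u=0$, then $G'\supseteq G^M$ for some $M$. In particular, $(G,f)$ is faithful.

(3) If $(G,f)$ is faithful, then $G^\circ$ is the unique simplest graph that produces its landscape. A network with this landscape is faithful if and only if its core is $G^\circ$. Moreover, $\Ls(G)=\Ls(G')$ if and only if $G^\circ=(G')^\circ$.
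\end{theorem}

Part (2) places no condition on $f'$. The condition $\Delta_G(f)\ne0$ is open and dense, and it holds for every generic network.

Call a feature of a faithful network \textbf{determined} if all faithful networks with the same landscape share it.

\begin{theorem}
\label{T2}
The polynomial $\Delta_G$ can be chosen so that the following hold whenever $\Delta_G(f)\ne0$.

(1) The presence or absence of $k\to i$ is undetermined if and only if $i$ is concealed and $k$ bypasses $i$.

(2) Let $k\to i$ be an edge of $G$. If $k$ does not bypass $i$, then $\theta_{ik}$ is nonzero and determined. If $k$ bypasses $i$, then every real value of $\theta_{ik}$ occurs in a faithful network with the same landscape.

(3) Suppose that no concealed gene is bypassed, and that no gene is bypassed by one of its parents. If the network is generic, then $G$ and all coefficients are determined.
\end{theorem}

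For analytic regulation functions, part (3) determines the functions themselves. Its graph conditions hold, for example, if every gene has a parent and a path to the phenotype, and there is no feed-forward loop $k\to m\to c$, $k\to c$. They also hold for almost all graphs, although these have many feed-forward loops (Proposition~\ref{random}). Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.5cm}|p{2.6cm}|p{3.6cm}|p{3.2cm}|}
\hline
Data & Assumptions & Edges & Signs\\ \hline
Presence of an effect, one time \cite{WW} & PB & Partial & For identified edges\\ \hline
Time series \cite{WW} & LS, DAG & Partial & Not always\\ \hline
Time-resolved input-output map \cite{VH1,VH2} & Additive, nonlinear & Given in advance & From the edge functions\\ \hline
Landscape, one time (this paper) & $\Delta_G(f)\ne0$ & The core; full for almost all graphs & Exactly when not bypassed\\ \hline
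\end{tabular}
\caption{What can be inferred when all genes are perturbed and one output is measured.}
\label{tab}
\end{table}

Consider Fig.~\ref{fig}. In (a) and (b), the head of the dotted edge is exposed whenever this edge is present, so the edge is determined. In (c), gene $2$ is concealed and gene $1$ bypasses it, so the edge is undetermined. In (a), the feedback can even be read off directly: differentiating Eq.~\eqref{ss} gives
\[\left.\frac{\partial y/\partial u_1}{u_2\,\partial y/\partial u_2}\right|_{u_1=0}=\theta_{21}\,f_1(u_2).\]

\section{Biological details and concerns}
\label{concern}

\subsection{Concerns about the measurements}

The proofs use the landscape near $u=0$, where all genes are strongly knocked down. Like the PB method, this requires many simultaneous interventions, which cells may not survive. Suppose, however, that the networks under comparison have analytic regulation functions and an analytic branch of steady states over the whole cube $[0,1]^n$. Then agreement of their landscapes on any open set implies agreement near $0$. Under this assumption, weak knockdowns near the wild type carry the same information.

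The negative statements are also made near $u=0$. They come from explicit changes of variables, which are valid at all doses if the eliminated genes contain no cycle. These changes need not preserve monotonicity far from $0$, so prior knowledge of that kind may add information.

\subsection{Concerns about genericity}

The condition $\Delta_G(f)\ne0$ holds for almost all polynomial or rational regulation functions of sufficiently high degree. Rational functions arise in thermodynamic models of cooperative binding \cite{Bintu}. A family with few parameters, such as products of Hill functions, might lie inside $\{\Delta_G=0\}$. We make no claim about such families.

\section{Existing related mathematical results}
\label{existing}

\subsection{Inference of a network from its output}

Path blocking relations determine some edges, but never an edge from a parent of the phenotype to another gene \cite[Proposition 1]{WW}. Phenix et al.\ \cite{Phenix} use quantitative single and double deletion phenotypes to order the genes of a signal-responsive pathway. Angluin et al.\ \cite{Ang} learn acyclic circuits from one output by fixing internal wires at chosen values. A partial knockdown does not fix the level of a gene, which still responds to its regulators.

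The closest identifiability results are those of Vizuete and Hendrickx \cite{VH1,VH2}. For a known graph with additive nonlinear edges, time delays, and all nodes excited, they show that it is necessary and sufficient to measure one node in each sink component. Their theorem for non-additive regulation \cite{VH3} assumes a known DAG with all nodes measured. Vanelli and Hendrickx \cite{VaH} prove local identifiability of edge weights when the graph and the node nonlinearity are known.

Farhoodi, Filom, Jones and Kording \cite{Far} characterize by differential equations the functions computed on trees. Filom, Kording and Farhoodi \cite{Fil} show that such constraints exist for feedforward networks whose nodes have fewer arguments than the network has inputs. Theorem~\ref{T1} says exactly when the constraints of a steady-state network separate it from another. It plays the role that Meek's conjecture, proved by Chickering \cite{Chi}, plays for causal DAGs.

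\subsection{Algebraic tools}

We use two standard facts.

(I) Let $\F$ be a field of characteristic zero. Any assignment of values in $\F$ to a family of elements that is algebraically independent over $\mathbb{Q}$ extends to a derivation of $\F$ \cite[Chapter VIII, \S5]{Lang}.

(II) The ring of operators generated by a field $K$ and finitely many commuting derivations of $K$ is left Noetherian. This follows from the Hilbert basis theorem for skew polynomial rings \cite[Theorem 1.2.9]{MR}.

The use of derivations to exploit algebraic independence is familiar from Ax \cite{Ax}. Proposition~\ref{sum} below belongs to the theory of linear superpositions developed by Vitushkin and Henkin \cite{Vit}, and it is an elementary instance of the behavior of characteristic varieties under sums. We prove the form that we need.

\section{Novel related mathematical results}
\label{novel}

We first construct networks with the same landscape. We then show that there are no further ambiguities. The main step is Proposition~\ref{key}.

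\subsection{Use elimination to construct networks with the same landscape}

\begin{proposition}
\label{elim}
If $G'\supseteq G^M$, then $\Ls(G)\subseteq\Ls(G')$.
\end{proposition}

\begin{proof}
Take a network $(G,f)$. For small $z$, let $x=\Phi(z)$ be the solution near $0$ of
\[x_m=z_mf_m(x)\quad(m\in M),\qquad x_k=z_k\quad(k\in[n]\setminus M).\]
It exists and is smooth by the implicit function theorem. Fix a vertex $c\notin M$. Each $m\in M\cap P_c^M$ has $P_m\subseteq P_c^M$, so the equations indexed by $P_c^M$ form a closed subsystem. Hence $f_c'=f_c\circ\Phi$ depends only on the $z_k$ with $k\in P_c^M$. Put $f_m'=1$ for $m\in M$. This defines a network on $G'$.

Let $x$ be the steady state of $(G,f)$ at dose $u$. Put $z_m=u_m$ for $m\in M$, and $z_k=x_k$ otherwise. Then $\Phi(z)=x$. Thus $z$ is the steady state of $(G',f')$, and the two phenotypes are equal.
\end{proof}

\begin{proposition}
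\label{core}
(1) $G^C=G^\circ$, and hence $\Ls(G)=\Ls(G^\circ)$.

(2) The graphs with core $G^\circ$ are those obtained from $G^\circ$ by adding any edges $k\to m$ such that $m\in C$ and $k$ bypasses $m$. They all have the same sets $C$ and $Q_i$.

(3) Let $G'\supseteq G^M$. If $M\subseteq C$, then $G'\supseteq G^\circ$. Otherwise, $P_c'\supsetneq P_c$ for some vertex $c\notin C$, and $G^\circ$ is simpler than $G'$.
\end{proposition}

\begin{proof}
An edge from $m\in C$ to $c\notin C$ is masked, since otherwise $m$ would be exposed.

(1) By this observation and induction on the length of a walk, $P_c^C=P_c$ for $c\notin C$. Now use Proposition~\ref{elim} and $G^\circ\subseteq G$.

(2) An exposed gene has a parent. So the exposed genes are exactly the genes that have a parent in the core, and the core determines $C$ and the $Q_i$. The observation above shows that all parents of a concealed gene bypass it. Conversely, add edges to $G^\circ$ as described. All edges that leave $C$ are then masked, and the parent sets outside $C$ are unchanged. Thus the set of concealed genes is still $C$.

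(3) The first case is clear, since $P_c^M\supseteq P_c$. In the second case, choose an exposed gene $m\in M$ whose in-degree $s$ is as large as possible. Follow a path of unmasked edges from $m$ to $0$, and let $c$ be its first vertex outside $M$. Then $c\notin C$. The edge of this path that enters $c$ is unmasked and starts in $M$, so $P_c^M\supsetneq P_c$. Also $P_c^M\supseteq P_m\cup\{m\}$, so $|P_c'|>s$.

Every vertex with in-degree greater than $s$ in $G^\circ$ lies outside $M$, and keeps its parents in $G'$. Therefore, for each $t>s$, the graph $G'$ has at least as many vertices of in-degree at least $t$ as $G^\circ$ has. For $t=|P_c'|$, it has more. Hence $G^\circ$ is simpler.
\end{proof}

\begin{remark}
\label{flip}
Suppose that $k$ bypasses $i$, and that $i$ is concealed or $k\in P_i$. Realize the landscape by a network on $G^\circ$. For any real $t$, replace the level $x_i$ by $\tilde x_i=x_ie^{tx_k}$. This multiplies $f_i$ by $e^{tx_k}$, and so adds $t$ to $\theta_{ik}$. Every target of $i$ in $G^\circ$ has $k$ as a parent, so we can substitute $x_i=\tilde x_ie^{-tx_k}$ in its regulation function. The landscape is unchanged, and the core is unchanged by Proposition~\ref{core}(2). Thus activation and inhibition cannot be distinguished on this edge.
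\end{remark}

\subsection{Use differential operators to analyze weighted sums}

Let $\F$ be a field of characteristic zero. Write $\F[[t_S]]$ for the ring of formal power series in the variables $t_j$, $j\in S$. Let $K$ be the fraction field of $\F[[t_1,\ldots,t_n]]$.

\begin{proposition}
\label{sum}
Let $S_1,\ldots,S_d\subseteq[n]$ and $b_1,\ldots,b_d\in K$, with $d\ge1$. Suppose that a power series $z$ satisfies
\[z^N\in\sum_{s=1}^d b_s\,\F[[t_{S_s}]]\qquad\text{for all }N\ge1.\]
Then $z\in\F[[t_{S_s}]]$ for some $s$.
\end{proposition}

\begin{proof}
Suppose not. Write $\partial_j=\partial/\partial t_j$. Since $z$ is not constant, we may assume $\partial_1z\ne0$. Define
\[D=(\partial_1z)^{-1}\partial_1,\qquad D_j=\partial_j-(\partial_jz)D\quad(j\ge2).\]
These derivations are dual to $z,t_2,\ldots,t_n$, so they commute. Let $E$ be the ring of operators generated by $K$ and $D_2,\ldots,D_n$. Every element of $E$ commutes with multiplication by $z$, and $[D,E]\subseteq E$.

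For each $s$, there is $j\notin S_s$ with $\partial_jz\ne0$. The derivation $(\partial_jz)^{-1}\partial_j$ kills $\F[[t_{S_s}]]$, and it has the form $D-L_s$ with $L_s\in E$. Define elements of $E$ by
\[B_{0,s}=b_s,\qquad B_{p+1,s}=[D,B_{p,s}]+B_{p,s}L_s.\]
If $h=\sum_sb_sh_s$ with $h_s\in\F[[t_{S_s}]]$, then induction gives $D^ph=\sum_sB_{p,s}h_s$.

By (II), the left module $E^d$ is Noetherian. So the vectors $B_p=(B_{p,s})_s$ satisfy a relation $B_q=\sum_{p<q}Y_pB_p$, with $q\ge1$ and $Y_p\in E$. Hence every such $h$ satisfies
\[D^qh=\sum_{p<q}Y_pD^ph.\]
Take $h=z^N$, and write $(N)_p=N(N-1)\cdots(N-p+1)$. Since $D^pz^N=(N)_pz^{N-p}$, we obtain
\[(N)_q=\sum_{p<q}Y_p(1)\,z^{q-p}\,(N)_p\qquad\text{for all }N\ge1.\]
The difference of the two sides is a monic polynomial in $N$ of degree $q$ over $K$. It cannot have infinitely many roots.
\end{proof}

\subsection{Use knockouts to locate a regulation function}

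A \textbf{formal network} on $G$ over $\F$ consists of series $\ell_i\in\F[[X_{P_i}]]$ without constant terms, for $0\le i\le n$. The equations $x_i=u_i\exp\ell_i(x)$ have a unique solution in $R=\F[[u_1,\ldots,u_n]]$, obtained degree by degree. The landscape is $\ell_0(x)$. Each of its coefficients is a polynomial over $\mathbb{Q}$ in the coefficients of $\ell$. Taking Taylor series turns a real network into a formal one. Genericity is defined as before.

Consider two formal networks $\ell$ and $\ell'$, on $G$ and $G'$, with solutions $x$ and $x'$. Since $x_i'=u_i+(\text{higher terms})$, the $x_i'$ are coordinates of $R$. Define
\[A_S=\F[[x_S']]\subseteq R,\qquad w_i=\ell_i(x)-\ell_i'(x').\]
We have $A_S\cap A_U=A_{S\cap U}$. We write $x_P\subset A_S$ if $x_k\in A_S$ for all $k\in P$. Expanding $x_k=x_k'e^{w_k}$ in the coordinates $x'$ shows that
\begin{equation}
\label{label}
x_k\in A_S\quad\Longrightarrow\quad k\in S\ \text{ and }\ w_k\in A_S.
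\end{equation}

Let $\delta$ be a derivation of $\F$. It acts on $R$ coefficientwise, with $\delta u_i=0$. For a series $H$ in the variables $X$, let $H^\delta$ be the series obtained by applying $\delta$ to its coefficients. Since $\delta x_k=x_k\,\delta(\ell_k(x))$, the chain rule gives
\begin{equation}
\label{chain}
\delta(H(x))=H^\delta(x)+\sum_{k=1}^nx_k\,\partial_kH(x)\,\delta(\ell_k(x)).
\end{equation}
Let $a$ be the matrix indexed by $\{0,\ldots,n\}$ with $a_{jk}=x_k\,\partial_k\ell_j(x)$ for $k\ge1$, and $a_{j0}=0$. Its entries have no constant terms, so $T=(I-a)^{-1}=\sum_{p\ge0}a^p$ exists. Taking $H=\ell_j$ in Eq.~\eqref{chain}, we get
\begin{equation}
\label{tangent}
\delta(\ell_j(x))=\sum_{l=0}^nT_{jl}\,\ell_l^\delta(x).
\end{equation}
Here $T_{jj}$ has constant term $1$, and $T_{j0}=0$ for $j\ne0$. The same formulas hold for the second network, with a matrix $T'$.

The next proposition says that a generic regulation function cannot be divided among several functions of the second network, and cannot be moved to a different gene.

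\begin{proposition}
\label{key}
Let $\ell$ be generic and $\ell'$ be arbitrary. Let $m\in\{0,\ldots,n\}$ and $S\subseteq[n]$. If $w_m\in A_S$, then
\[x_{P_m}\subset A_{P_m'}\qquad\text{or}\qquad x_{P_m}\subset A_S.\]
\end{proposition}

\begin{proof}
We use induction on $n$. The claim is trivial if $P_m=\emptyset$, which includes the case $n=0$. By assumption,
\begin{equation}
\label{split}
\ell_m(x)=\ell_m'(x')+H(x')
\end{equation}
for a series $H$ in the variables $X_S$.

Let $h$ be any polynomial in $X_{P_m}$ without constant term. By genericity and (I), there is a derivation $\delta$ with $\ell_m^\delta=h$ and $\ell_j^\delta=0$ for $j\ne m$. Apply $\delta$ to Eq.~\eqref{split}. By Eq.~\eqref{tangent}, the left side becomes $T_{mm}h(x)$. We do not know the series $H^\delta$ and $(\ell_l')^\delta$, but they involve only the variables $X_S$ and $X_{P_l'}$, respectively. Thus Eqs.~\eqref{chain} and \eqref{tangent} for the second network give
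\[h(x)\in T_{mm}^{-1}A_S+\sum_{l\in[n]\cup\{m\}}b_l\,A_{P_l'},\]
where
\[b_l=T_{mm}^{-1}\Bigl(T_{ml}'+\sum_{k\in S}x_k'\,\partial_kH(x')\,T_{kl}'\Bigr).\]
These weights do not depend on $h$ or $\delta$.

Let $z$ be an $\F$-linear combination of the $x_k$ with $k\in P_m$. Every positive power of $z$ has the form $h(x)$. By Proposition~\ref{sum} in the coordinates $x'$, the series $z$ lies in $A_S$ or in one of the $A_{P_l'}$. A vector space over an infinite field is not a finite union of proper subspaces. Hence one of these rings contains all of $x_{P_m}$. We are done unless
\[x_{P_m}\subset A_{P_l'}\qquad\text{for a gene }l\ne m.\]

In this case, write $x_k=\Psi_k(x')$ for $k\in P_m$. Since $l\notin P_l'$, no $\Psi_k$ involves the variable $X_l$. Also $P_m\subseteq P_l'$ by Eq.~\eqref{label}, so $l\notin P_m$.

Now knock out gene $l$. Denote the substitution $u_l=0$ by a bar. Then $\bar x_l=\bar x_l'=0$. The remaining $\bar x_j$ and $\bar x_j'$ are the solutions of the two networks on $n-1$ genes obtained by setting $X_l=0$. The first of these is generic, and its vertex $m$ still has parent set $P_m$. Eq.~\eqref{split} holds for them with $S\setminus\{l\}$ in place of $S$. By induction, for $U=P_m'$ or for $U=S$, every $\bar x_k$ with $k\in P_m$ is a series in the $\bar x_j'$ with $j\in U\setminus\{l\}$.

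On the other hand, $\bar x_k=\Psi_k(\bar x')$. The $\bar x_j'$ with $j\ne l$ are coordinates, and $\Psi_k$ does not involve $X_l$. Therefore $\Psi_k$ involves only the variables $X_U$. This means $x_{P_m}\subset A_U$.
\end{proof}

\subsection{Use the landscape to infer the graph and the signs}

\begin{proposition}
\label{formal}
Let $\ell$ be generic and $\ell'$ be arbitrary, with the same landscape.

(1) $G'\supseteq G^M$ for some $M\subseteq[n]$.

(2) If $G'$ has core $G^\circ$, then $\theta_{ik}'=\theta_{ik}$ whenever $k$ does not bypass $i$.

(3) If $G'$ has core $G^\circ$ and $G$ satisfies the graph conditions of Theorem~\ref{T2}(3), then $G'=G$ and $\ell'=\ell$.
\end{proposition}

\begin{proof}
(1) We have $w_0=0\in A_\emptyset$. Proposition~\ref{key} gives $x_{P_0}\subset A_{P_0'}$. Define
\[M=\{m\in[n]:\ x_{P_m}\not\subset A_{P_m'}\}.\]
Fix a vertex $c\notin M$, so that $x_{P_c}\subset A_{P_c'}$. Suppose that $m\in M$ and $x_m\in A_{P_c'}$. By Eq.~\eqref{label}, $w_m\in A_{P_c'}$. Apply Proposition~\ref{key} with $S=P_c'$. Its first alternative is excluded by $m\in M$, so $x_{P_m}\subset A_{P_c'}$. Repeating this step backwards along a walk through $M$, we find $x_k\in A_{P_c'}$ for every $k\in P_c^M$. By Eq.~\eqref{label}, $P_c^M\subseteq P_c'$.

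(2) We have $P_c'=P_c$ for all $c\notin C$. So Proposition~\ref{core}(3) shows that the set $M$ above is contained in $C$. Hence
\begin{equation}
\label{exposed}
x_{P_c}\subset A_{P_c}\qquad\text{for all }c\notin C.
\end{equation}
For a gene $i$, intersect these rings over all $c\notin C$ with $i\in P_c$. This gives $x_i\in A_{Q_i}$, and so $w_i\in A_{Q_i}$. The linear part of $w_i$ is $\sum_k(\theta_{ik}-\theta_{ik}')u_k$. Therefore $\theta_{ik}'=\theta_{ik}$ for $k\notin Q_i$. For $i=0$, use $w_0=0$.

(3) By Proposition~\ref{core}(2), $G'=G=G^\circ$. If $i$ is concealed, then $\ell_i=\ell_i'=0$, so $w_i=0$. If $i$ is exposed, then $w_i\in A_{P_i}$ by Eq.~\eqref{exposed}. Thus $w_i\in A_{P_i\cap Q_i}=A_\emptyset$, and again $w_i=0$. It follows that $x'=x$ and $\ell'=\ell$.
\end{proof}

We can now return to real networks, and replace genericity by one polynomial inequality.

\begin{proof}[Proof of Theorem~\ref{T1}]
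(2) Fix a graph $G'$ that contains no $G^M$. Regard the coefficients $\theta$ of a network on $G$ and the coefficients $\theta'$ of a network on $G'$ as indeterminates. Let $y_\alpha(\theta)$ and $y_\alpha'(\theta')$, for $|\alpha|\ge1$, be the coefficients of the two landscapes. Let $J$ be the ideal of $\mathbb{Q}(\theta)[\theta']$ generated by all $y_\alpha'(\theta')-y_\alpha(\theta)$.

Suppose that $J$ is proper. The quotient by a maximal ideal containing $J$ is a field $\F\supseteq\mathbb{Q}(\theta)$. Over $\F$, a generic network on $G$ and a network on $G'$ have the same landscape. This contradicts Proposition~\ref{formal}(1). So $1\in J$. Clearing denominators gives a polynomial identity over $\mathbb{Q}$ with finitely many terms,
\begin{equation}
\label{cert}
\Delta_{G,G'}(\theta)=\sum_\alpha c_\alpha(\theta,\theta')\bigl(y_\alpha'(\theta')-y_\alpha(\theta)\bigr),
\end{equation}
in which $\Delta_{G,G'}$ is a nonzero polynomial. Let $\Delta_G$ be the product of these polynomials over all such $G'$. Let $r$ bound every $|\alpha|$ that occurs, for all pairs of graphs on at most $n$ genes. If $\Delta_G(f)\ne0$, then Eq.~\eqref{cert} prevents any network on such a graph $G'$ from matching the landscape to order $r$. Faithfulness follows from Proposition~\ref{elim}.

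(1) One direction is Proposition~\ref{elim}. For the other, apply (2) to a network on $G$ with $\Delta_G(f)\ne0$. Such a network exists, with each $\ell_i$ a polynomial.

(3) By Proposition~\ref{core}(1), $G^\circ$ produces the landscape. Any other graph that produces it contains some $G^M$, by faithfulness and (1). By Proposition~\ref{core}(3), $G^\circ$ is simpler than that graph. Hence two faithful networks with the same landscape have the same core.

Conversely, if $(G')^\circ=G^\circ$, then $\Ls(G')=\Ls(G)$ by Proposition~\ref{core}(1). Whenever $\Ls(G')=\Ls(G)$, a landscape that is faithful for $G$ is also faithful for $G'$. Such a landscape exists by (2). This proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Part (1) follows from Theorem~\ref{T1}(3) and Proposition~\ref{core}(2). Part (3) is Proposition~\ref{formal}(3) with $\F=\mathbb{R}$. The last statement of part (2) is A/I Remark~\ref{flip}.

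For the rest of (2), fix a graph $G'$ with core $G^\circ$, and an edge $k\to i$ such that $k$ does not bypass $i$. In the proof of Theorem~\ref{T1}(2), adjoin an indeterminate $\tau$, and add the generator $\tau(\theta_{ik}'-\theta_{ik})-1$ to $J$. By Proposition~\ref{formal}(2), this ideal contains $1$. As before, we obtain a nonzero polynomial in $\theta$ that vanishes whenever the landscapes agree and $\theta_{ik}'\ne\theta_{ik}$. Multiply $\Delta_G$ by these finitely many polynomials, and by the strengths of all edges of $G$.
\end{proof}

\begin{remark}
Feedback causes no ambiguity of sign. The sign of $k\to i$ is lost only if $k$ also regulates every exposed target of $i$, and also regulates the phenotype whenever $i$ does. In particular, if $i$ is exposed, such an edge is the first step of a feed-forward loop.
\end{remark}

\subsection{Typical graphs and small subnetworks}

\begin{proposition}
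\label{random}
Include each possible edge independently with probability $p$, where $np(1-p)\ge3\log n$. With probability tending to $1$ as $n\to\infty$, every gene is exposed and no gene is bypassed. In particular, this holds for almost all graphs.
\end{proposition}

\begin{proof}
For distinct vertices $m$ and $c$, the probability of $P_m\subseteq P_c$ is at most $(1-p(1-p))^{n-2}=O(n^{-3})$. The same bound holds for the event that all targets of one given gene are targets of another. With probability $1-O(1/n)$, none of these events occurs. Then no edge is masked.

If some gene has no path to $0$, then some nonempty set of $t$ genes has no edge to the other $n+1-t$ vertices. Put $s=\min(t,n+1-t)$. For a given $t$, this has probability at most
\[\binom{n}{t}(1-p)^{t(n+1-t)}\le\bigl((n+1)\,n^{-3/2}\bigr)^s.\]
The sum over $t$ tends to $0$. So with probability tending to $1$, all genes are exposed. A gene that bypasses $i$ would then regulate all targets of $i$, which was excluded. The last statement is the case $p=1/2$.
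\end{proof}

For $U\subseteq[n]$, let $G[U]$ be the subgraph induced on $U\cup\{0\}$. Its landscape is observed by knocking out the genes outside $U$.

\begin{proposition}
\label{local}
Suppose that every exposed gene has a path of at most $h$ unmasked edges to the phenotype. Then $G^\circ$ is the union of the cores of $G[U]$ over all $U$ with $|U|\le2h+1$.
\end{proposition}

\begin{proof}
An edge that is unmasked in $G[U]$ is unmasked in $G$, so the core of $G[U]$ is contained in $G^\circ$. Conversely, let $k\to i$ be an edge of $G^\circ$. Choose a path of at most $h$ unmasked edges from $i$ to $0$, which is empty if $i=0$. For each edge $m\to c$ on it, choose a gene in $P_m\setminus P_c$. Let $U$ consist of these genes, the genes on the path, and $k$. The path is unmasked in $G[U]$, so $k\to i$ is in the core of $G[U]$.
\end{proof}

Apply Theorem~\ref{T1} to each $G[U]$. For fixed $h$, the core of a generic network can then be inferred from $O(n^{2h+1})$ derivatives of $y$, of order at most $r(2h+1)$. This order does not depend on $n$ or on the in-degrees. In Proposition~\ref{random} with fixed $p$, we can take $h=2$, since a given gene has no path of length two to $0$ with probability $(1-p^2)^{n-1}$.

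\subsection{Autoregulation and unknown doses}
\label{auto}

In this subsection we allow $i\in P_i$. This also covers an unknown effect of the dose, $x_i=u_i\,g_i(u_i,x_{P_i})$ with $g_i(0,0)>0$. Indeed, solving this equation for $u_i$ puts it in the form of Eq.~\eqref{ss}, with $f_i$ depending on $x_i$. Eqs.~\eqref{label}--\eqref{tangent} remain valid, but the proof of Proposition~\ref{key} does not.

Call $G$ \textbf{separated} if every gene has a path to $0$, no nonempty parent set is contained in the parent set of another vertex, and no gene has all its targets among the targets of another gene. The proof of Proposition~\ref{random} shows that almost all graphs are separated, whichever self-loops are added.

\begin{proposition}
\label{self}
Let $\ell$ be a generic formal network on a separated graph $G$. Let $\ell'$ be any formal network on $G'$ with the same landscape. Then either $G$ is simpler than $G'$, or each $x_j$ is a series in $x_j'$ alone. In the latter case, for all $k\ne i$, the series $\ell_i'$ depends on $X_k$ if and only if $k\in P_i$, and $\theta_{ik}'=\theta_{ik}$.
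\end{proposition}

\begin{proof}
Each $T_{0i}$ is nonzero. To see this for a gene $i$, choose a path from $i$ to $0$. Specialize $\ell_c=X_m$ for each edge $m\to c$ on it, and set the other $\ell_j$ to zero. Then $T_{0i}$ becomes the product of the levels of the genes on the path. So some coefficient of $T_{0i}$ is a nonzero polynomial in the coefficients of $\ell$, and it does not vanish for generic $\ell$.

Apply to $\ell_0(x)=\ell_0'(x')$ a derivation with $\ell_i^\delta=h$ and $\ell_j^\delta=0$ for $j\ne i$. We get $T_{0i}h(x)\in\sum_lT_{0l}'A_{P_l'}$. As in Proposition~\ref{key}, there is a vertex $l(i)$ with $x_{P_i}\subset A_{P_{l(i)}'}$. In particular, $P_i\subseteq P_{l(i)}'$.

Suppose that $G$ is not simpler than $G'$. We show by downward induction on $s\ge1$ that $i\mapsto l(i)$ is a bijection between the vertices of in-degree $s$ in the two graphs, with $P_{l(i)}'=P_i$. Let $|P_i|=s$. If $|P_{l(i)}'|>s$, then $P_{l(i)}'$ is a parent set of $G$ by induction, which contradicts separation. So $P_{l(i)}'=P_i$. These sets are distinct, so the map is injective. It is surjective because $G$ is not simpler than $G'$.

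Thus $x_{P_i}\subset A_{P_i}$ for all $i$. By separation, the parent sets that contain a gene $j$ intersect in $\{j\}$. Hence $x_j$ and $w_j$ lie in $A_{\{j\}}$, and $x_j=x_j'+(\text{higher terms})$. The remaining claims follow from $\ell_i'(x')=\ell_i(x)-w_i$ and $w_0=0$.
\end{proof}

\section{Different scenarios with phenotype data}
\label{scen}

We use the numbering of \cite{WW}, and assume that the bulk steady state satisfies Eq.~\eqref{ss}.

\subsection{Scenario 14: phenotype, bulk, one-time, interventional}

With graded knockdowns, the data are the landscape. Theorems~\ref{T1} and \ref{T2} give the exact limit of inference. For almost all graphs, the signed GRN can be fully inferred. In contrast, for fixed $p$ in Proposition~\ref{random}, about $pn$ genes are parents of the phenotype, and path blocking cannot decide any edge from them to another gene.

\subsection{Scenarios 10, 12, and 16: single-cell or time series}

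Averaging over cells, or taking the limit of a time series under sustained knockdowns, gives the data of Scenario 14. So the positive results also hold in these scenarios. The negative results need not hold, because noise and transients may carry more information.

\section{Discussion and conclusions}
\label{disc}

One steady-state phenotype generically determines the core of a GRN, and the remaining ambiguity has an explicit description. Neither feedback nor non-additive regulation is an obstacle. Information is lost only when a regulator bypasses a gene. This also tells us when a further measurement is needed: the regulators of a concealed gene that is bypassed cannot be settled by measuring the same landscape more precisely.

Several questions remain open. The order $r(n)$ and the polynomials $\Delta_G$ can be found in principle by searching for identities of the form \eqref{cert}, but we have no useful bound on them. High derivatives are difficult to estimate, and we do not know how many noisy experiments are required. We also do not know what is determined when only a few genes can be knocked down at the same time, or when some genes cannot be perturbed at all. Finally, with autoregulation we have treated only separated graphs, and a complete classification is still missing.

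\end{document}
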